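# Explaining Away Through Hidden Variables: An Exact Criterion for Networks of Exchange Relations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Negative product synergy determines whether one cause explains away another when their common effect and all of its other causes are observed. We extend this criterion to networks with any number of hidden discrete variables, findings, and loops. The tables of such a network are positive and are constrained by *exchange relations*, a family that includes product synergy, likelihood-ratio influence, and log-concavity. Explaining away holds in every model of these constraints if and only if it holds for most probable explanations in every model, and if and only if certain linear programs are feasible. We obtain a second exact criterion for additive networks with independent log-concave sources, which may be propositional, integer, or real. For integer flows, it reduces to a test on the cycles of a graph.**

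## I. Explaining Away When Other Causes Are Unknown

A field is divided into rows and columns of plots, and the pipe under each plot may leak, independently of the others. Each row and each column has a noisy gauge that responds to the number of leaks in it. Having read the gauges, we dig up one plot and find a leak. Should a leak elsewhere in the same row now seem less likely? The row gauge suggests so. But the discovery also changes our reading of a column gauge, hence our beliefs about the other rows, and hence our reading of every other column gauge. We need to know whether these indirect effects can outweigh the direct one.

Wellman and Henrion [18, Theorem 1] settle the question when nothing is hidden. Two independent causes become negatively related, given their effect and its other causes, exactly when the likelihood has *negative product synergy*. A propositional version appears in [11], and Pearl [14] treats linear Gaussian models.

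Druzdzel and Henrion [5] show that a single unobserved cause can reverse this conclusion. Their stronger condition, product synergy II, is exact for one numerically specified table whose other parents have an arbitrary joint distribution. They also treat indirect evidence for a binary effect. Their condition does not answer our question, which involves many findings and depends on the independence of the hidden causes. Indeed, it fails for a gauge that fires when at least two of four pipes leak.

Two classical tools do allow some hidden variables to be summed out. One is multivariate total positivity [12], which requires that all interactions be made positive by reversing the orders of some variables. Three mutually competing causes already prevent this. The other is the theory of independent log-concave variables conditioned on their sum [6], [12], which covers a single gauge.

We give a necessary and sufficient condition for a qualitative description of a whole network to entail explaining away. The description may use any multiplicative inequalities of the kind defined in Section II, on any graph. The theorem of [18] is the case with nothing hidden. Our condition concerns a class of models, so it complements the test of a single numerical table in [5].

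The main step shows that, over such a class, summing out hidden variables supports the same signs as maximizing them out. For maximization, related sign conditions are known from the work of Granot and Veinott on substitutes in network flows [9], and from its extension to general linear constraints [7]. The cycle and circuit conditions in Section IV come from that theory. Our contribution there is to prove that they govern posterior probabilities.

Passing from pointwise inequalities to inequalities between sums is also the subject of the four functions theorem [1] and its relatives [4], [10], [13]. The closest of these, [10], uses a deterministic rule for recombining two points, which must commute with translations and be monotone. An exact criterion for our networks requires randomized rules. Our proof draws on Ginibre's duplication of variables [8] and on Ball's use of convolution to compare a best constant with itself (see [2]).

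Section II defines the networks, and Section III states the criterion. Section IV extends it to relations with numerical strengths and to additive mechanisms with indirect evidence. Section V considers its meaning for Occam's razor. All proofs are in the Appendix.

## II. Qualitative Networks of Exchange Relations

Once the evidence is instantiated, the remaining variables are the two causes $a,b$ and the hidden variables $x=(x_1,\dots,x_d)$. Write $z=(a,b,x)$. Until Section IV-B, the domain $I_i$ of each variable is an interval of integers, possibly infinite. The causes each have at least two values.

The posterior distribution is proportional to

$$\psi(a,b)F(z),\qquad F(z)=\prod_v f_v(z_v).$$

There are finitely many *tables* $f_v$. Each depends on a set of variables, its *scope*, and $z_v$ is the restriction of $z$ to that scope. The positive function $\psi$ collects any factors that are given numerically and involve no hidden variable. The tables are known only qualitatively.

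**Definition 1** *(Exchange Relation):* Let $p,q$ be integer vectors indexed by the scope of a table $f$. The table satisfies the relation $[p,q]$ if

$$f(z)\,f(z+p+q)\le f(z+p)\,f(z+q) \tag{1}$$

whenever it is defined at all four points.

Let $e_i$ be the unit vector of variable $i$. Exchange relations express the following properties of positive tables.

- $[e_i,e_j]$ is negative product synergy between $i$ and $j$.
- $[e_i,-e_j]$ is positive product synergy. Between a parent and a child, it is positive influence in the likelihood-ratio sense.
- $[e_i,e_i]$ is log-concavity in $i$.
- $[e_i,e_j-e_k]$ says that trading a unit of $k$ for a unit of $j$ weakens the proportional effect of $i$.
- A log-concave function of a weighted sum $m\cdot z$ satisfies every $[p,q]$ with $(m\cdot p)(m\cdot q)\ge0$.

**Definition 2** *(Network and Model):* A *qualitative network* specifies the domains, the function $\psi$, the scopes, and a set of exchange relations for each table. A *model* of the network chooses a finite nonempty interval $J_i\subseteq I_i$ of possible values for each variable, together with positive tables on these ranges that satisfy the relations. We set $F=0$ outside $J=\prod_iJ_i$.

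Each model assigns two scores to a pair of causes:

$$Z(a,b)=\psi(a,b)\sum_xF(a,b,x),\qquad Z^*(a,b)=\psi(a,b)\max_xF(a,b,x).$$

The first is proportional to the posterior probability of the pair. The second is proportional to the probability of the best complete explanation containing it.

For values $a_1>a_2$ and $b_1>b_2$ in range, and a positive function $H$, put

$$\rho(H)=\frac{H(a_1,b_1)H(a_2,b_2)}{H(a_1,b_2)H(a_2,b_1)}.$$

Unless the values have been fixed, an inequality for $\rho$ refers to all such choices. A model exhibits *explaining away* if $\rho(Z)\le1$.

This is the likelihood-ratio condition used in the proofs of [18]. It implies that raising either cause lowers the other in the sense of stochastic dominance. The converse can fail for nonbinary variables, as Carter [3] points out.

## III. The Intercausal Criterion

Consider two complete explanations, one containing both causes and one containing neither. Product synergy moves one cause from the first explanation to the second, and requires that the product of their probabilities not decrease. When the explanations also differ in hidden variables, we may move part of that difference along with the cause.

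A *gap* is an integer vector $D$ with $D_a=D_b=1$ and $|D_i|<|I_i|$ for every $i$. Let $B(D)$ be the box of integer vectors lying coordinatewise between $0$ and $D$. The available moves are

$$P(D)=\{p\in B(D):p_a=1,\ p_b=0\}.$$

The move $p$ replaces the explanations $z$ and $z+D$ by $z+p$ and $z+D-p$. Below, $\langle u\rangle$ denotes a formal basis vector indexed by $u$. It may be read as the logarithm of a table entry.

**Definition 3** *(Certificate):* A *certificate* for the gap $D$ is a probability distribution $\lambda$ on $P(D)$ such that, for every table $v$, the vector

$$\sum_p\lambda_p\bigl(\langle p_v\rangle+\langle(D-p)_v\rangle\bigr)-\langle0\rangle-\langle D_v\rangle \tag{2}$$

is a nonnegative linear combination of vectors

$$\langle u+r\rangle+\langle u+s\rangle-\langle u\rangle-\langle u+r+s\rangle. \tag{3}$$

In (3), $[r,s]$ is a relation of table $v$, and all four points lie in the projection $B(D)_v$ of the box onto its scope.

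Finding a certificate is a finite linear feasibility problem. It involves the qualitative description alone.

**Theorem 1** *(Explaining Away with Hidden Variables):* For a qualitative network, the following are equivalent.

1. Every model satisfies $\rho(Z)\le1$.
2. Every model satisfies $\rho(Z^*)\le1$.
3. $\rho(\psi)\le1$, and every gap has a certificate.

If some gap has no certificate, then for each $\varepsilon>0$ there is a model with two values $a_1>a_2$ of $a$ and two values $b_1>b_2$ of $b$ whose posterior satisfies

$$\Pr(b_1\mid a_1)>1-\varepsilon,\qquad \Pr(b_1\mid a_2)<\varepsilon.$$

Reversing the order of $b$ gives the criterion for a positive intercausal relation. To recover [18, Theorem 1] for discrete causes, take no hidden variables and no tables, and let $\psi$ be the product of the two priors and the likelihood. The priors cancel from $\rho(\psi)$, and condition 3 becomes negative product synergy.

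We illustrate the theorem with one finding that has three propositional causes $a,b,x$, and an unconstrained prior on $x$.

Suppose first that all three pairs have negative product synergy. The likelihood $\exp(-ax-bx)$ satisfies these relations. Both moves between the explanations $(0,0,1)$ and $(1,1,0)$ strictly lower the product of their probabilities. The gap $(1,1,-1)$ therefore has no certificate, which accounts for the reversal found in [5].

Suppose instead that $a$ and $b$ have negative product synergy, and that the likelihood ratio of both causes to neither does not depend on $x$. The relations are $[e_a,e_b]$ and $[e_a+e_b,\pm e_x]$. For the gap $(1,1,1)$, give weight $1/2$ to each of the two moves. For the prior, (2) vanishes. For the finding, it is half the sum of

$$\begin{aligned}
&\langle100\rangle+\langle010\rangle-\langle000\rangle-\langle110\rangle,\\
&\langle101\rangle+\langle011\rangle-\langle001\rangle-\langle111\rangle,\\
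&\langle110\rangle+\langle001\rangle-\langle000\rangle-\langle111\rangle,
\end{aligned}$$

each of which has the form (3). The gap $(1,1,-1)$ is symmetric, and $(1,1,0)$ needs only the synergy. Hence explaining away is guaranteed. Randomization is necessary here: the tables $\exp(\pm(a-b)x)$ satisfy the relations, and each defeats one of the two moves.

The necessity in Theorem 1 refers to all the models of Definition 2. Each is the posterior of a Bayesian network with independent root causes and one observed finding for each factor. Further knowledge, such as the normalization of the table of a hidden mediator, restricts the models. The criterion then remains sufficient, but Theorem 1 does not assert its necessity. Section IV-B establishes an exact criterion for additive mediators.

## IV. Extensions

### A. Opposing Influences

Signs alone cannot resolve a positive prior dependence that opposes a negative synergy [18]. To compare such influences, give each relation a *strength* $\theta>0$, and multiply the right side of (1) by $\theta$. A value below one demands a margin, and a value above one permits a bounded violation.

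The *cost* of a certificate is $\sum\mu\log\theta$. The sum runs over all tables and all vectors (3) used, and $\mu$ is the coefficient of the vector.

**Theorem 2** *(Strengths):* Consider a qualitative network whose relations have strengths, and fix $a_1>a_2$ and $b_1>b_2$. If $\rho(Z^*)\le R$ in every model containing these values, then $\rho(Z)\le R$ in every such model. If $a_1=a_2+1$, $b_1=b_2+1$, and every gap has a certificate of cost at most $L$, we may take $R=\rho(\psi)e^L$.

For a given set of strengths this bound need not be attained.

### B. Additive Mechanisms and Indirect Evidence

Now let $a$ and $b$ take values in arbitrary ordered sets. Let the hidden variables be independent *sources*, each declared to be propositional, integer, or real.

**Definition 4** *(Additive Network):* An additive network fixes the types of the sources, a positive function $\psi$, a real matrix $W$ with rows $W_v$, and real scores $\sigma_v(a)$ and $\tau_v(b)$. Its posterior is proportional to

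$$Z(a,b)=\psi(a,b)\int\prod_j\pi_j(x_j)\prod_v g_v\bigl(W_vx+\sigma_v(a)+\tau_v(b)\bigr)\,dx, \tag{4}$$

with summation over the discrete sources. The *profiles* $\pi_j,g_v:\mathbb R\to[0,\infty)$ are bounded, upper semicontinuous, and log-concave. Each $\pi_j$ has finite positive mass on the domain of its source.

Profiles may vanish, so we read $\rho(Z)\le1$ with its denominator cleared. The factors $g_v$ cover logistic, probit, and threshold findings, as well as measurements with Gaussian, Laplace, or uniform error.

The form (4) also covers any acyclic system of hidden mediators, each equal to a linear function of its hidden parents, plus scores of $a$ and of $b$, plus independent log-concave noise. We take the noise terms as sources and substitute the equations. In particular, the common effect may be many-valued and observed only indirectly.

For $a_1>a_2$ and $b_1>b_2$, define the *steps*

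$$\alpha=\sigma(a_1)-\sigma(a_2),\qquad \beta=\tau(b_1)-\tau(b_2).$$

Let $D$ now be a difference of two source states. A *split* of $D$ is a vector $p$, coordinatewise between $0$ and $D$ and integral at the discrete sources, such that

$$\bigl(W_vp+\alpha_v\bigr)\bigl(W_v(D-p)+\beta_v\bigr)\ge0\quad\text{for all }v. \tag{5}$$

In words, we divide the hidden difference between the two causes so that the two shares never push a finding in opposite directions.

**Theorem 3** *(Additive Networks):* An additive network exhibits explaining away for every choice of profiles if and only if $\rho(\psi)\le1$ and, for every pair of steps, every difference of source states has a split. The condition remains necessary if a prescribed subset of the $g_v$ must be nondecreasing and the rest integrable.

With no sources and no factors $g_v$, this is the theorem of [18] for arbitrary ordered causes.

The type of a source matters. Take propositional $a,b$ and one finding with score $a+b+2x$. If $x$ is real, $p=D/2$ is always a split. If $x$ is propositional, the difference $D=-1$ would require $2p+1=0$, so it has no split. Thus a sign that is valid in every Gaussian version of a network can fail when a hidden cause is discrete.

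### C. Circuits and Cycles

In two important cases we need not examine every difference. Stack the identity matrix above $W$ to form $M$, and extend the steps by zeros on the identity rows. A *circuit* is a nonzero vector $c$ of minimal support satisfying $c^{\mathsf T}M=0$. It describes a minimal combination of factors from which the sources cancel. There are finitely many circuits up to scale.

A matrix is *totally unimodular* if all of its minors are $0$ or $\pm1$.

**Theorem 4** *(Circuits):* Suppose that an additive network satisfies either of the following.

1. All sources are real.
2. All sources are discrete, $a$ and $b$ range over integer intervals with at least two values, $\sigma(a)=a\alpha^\circ$, $\tau(b)=b\beta^\circ$, and $[\,W\ \alpha^\circ\ \beta^\circ\,]$ is totally unimodular.

Then explaining away holds for every choice of profiles if and only if $\rho(\psi)\le1$ and

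$$(c\cdot\alpha)(c\cdot\beta)\ge0 \tag{6}$$

for every circuit and every pair of steps.

There is also a graphical form. Take a connected directed graph and a spanning tree of its underlying undirected graph. Let the arcs outside the tree carry the amounts $a,b,x_1,\dots,x_d$, each propositional or integer. Attach a finding to each tree arc, with score equal to the flow that conservation at the nodes forces on that arc. We call this additive network a *flow network*.

**Corollary 1** *(Flows):* A flow network exhibits explaining away for every choice of profiles if and only if $\rho(\psi)\le1$ and no simple cycle of the underlying graph traverses both $a$ and $b$ forward.

The cycle condition reduces to the undirected two disjoint paths problem, so it can be checked in polynomial time [17].

We can now answer the opening question. Create a node for each row, a node for each column, and a hub. Each plot is an arc from its row to its column. The tree has arcs from the hub to the rows and from the columns to the hub, and these carry the row and column totals. Two plots in one row are arcs leaving the same node, so a simple cycle through both traverses them in opposite directions. They therefore explain each other away, for all independent priors and all gauges whose likelihoods are log-concave in the number of leaks.

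## V. Occam's Razor and Best Explanations

A reasoner who maintains only the best explanation applies Occam's razor by retracting hypotheses. The inequality $\rho(Z^*)\le1$ licenses this behavior: confirming $a$ cannot improve the standing of the best explanation containing $b$ relative to the best one without it.

In a single model, this says little about probabilities. Let $a,b,x$ be propositional, let $\psi=1$, and let $F=1$ except that $F(1,0,1)=F(0,1,1)=1/2$. Then $\rho(Z^*)=1$, whereas $\rho(Z)=16/9$.

Theorem 1 shows that the discrepancy disappears for conclusions drawn from exchange relations alone. If the relations justify explaining away among best explanations, they justify it for posterior probabilities, and conversely. A probabilistic conclusion can thus be supported by an argument that considers only how to recombine two explanations.

## VI. Conclusions

For networks described by exchange relations, product synergy extends to an exact criterion in the presence of hidden variables: every gap between two explanations must have a certificate. Additive networks with log-concave profiles admit a deterministic version of the criterion, and flow networks admit a graphical one.

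For finite domains the general criterion is a decision procedure, although the number and size of its linear programs may be exponential. Additive synergy and stochastic-dominance influences lie outside the language studied here, and we make no completeness claim for descriptions that use them.

## Appendix: Proofs

We begin with the passage from maxima to sums. Relations may have strengths in this lemma.

**Lemma 1:** Fix $a_1>a_2$ and $b_1>b_2$, and consider the models containing these values. If $\rho(\max_xF)\le R$ in all of them, then $\rho(\sum_xF)\le R$ in all of them.

*Proof:* Given a model and $t\in\mathbb Z^d$, put $T=(a_1+a_2,\,b_1+b_2,\,t)$. The set $J\cap(T-J)$ is a product of intervals. If it is nonempty, its ranges contain the fixed values of $a$ and $b$, and we define on it the tables

$$\sqrt{f_v(z_v)\,f_v(T_v-z_v)}.$$

The reflection $u\mapsto T_v-u$ sends $u,\ u+p,\ u+q,\ u+p+q$ to $w+p+q,\ w+q,\ w+p,\ w$, where $w=T_v-u-p-q$. It therefore preserves each relation and its strength. Geometric means do so as well. Hence

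$$F_t(z)=\sqrt{F(z)F(T-z)}$$

is again a model, with no more hidden states than $F$.

For $k>0$, write $S_{ij}(F,k)=\sum_xF(a_i,b_j,x)^k$. Fix $N$, and call a constant $K$ *valid* if

$$S_{11}(F,k)\,S_{22}(F,k)\le K R^k\,S_{12}(F,k)\,S_{21}(F,k) \tag{7}$$

for all $k>0$ and all models under consideration with at most $N$ hidden states. Each sum lies between its largest term and $N$ times that term. Thus $N^2$ is valid.

Suppose $K$ is valid. For one of these models and $k>0$, set

$$U(t)=\sum_xF(a_1,b_1,x)^kF(a_2,b_2,t-x)^k,$$

$$V(t)=\sum_xF(a_1,b_2,x)^kF(a_2,b_1,t-x)^k.$$

The substitution $x\mapsto t-x$ gives

$$S_{11}(F_t,2k)=S_{22}(F_t,2k)=U(t),\qquad S_{12}(F_t,2k)=S_{21}(F_t,2k)=V(t).$$

Apply (7) to $F_t$ with exponent $2k$, and take square roots:

$$U(t)\le\sqrt K\,R^k\,V(t).$$

This also holds when $J\cap(T-J)$ is empty, since both sides then vanish. Now

$$\sum_tU(t)=S_{11}(F,k)S_{22}(F,k),\qquad \sum_tV(t)=S_{12}(F,k)S_{21}(F,k).$$

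Therefore $\sqrt K$ is valid. Iterating and passing to the limit shows that $1$ is valid. Take $k=1$, and recall that $N$ was arbitrary. □

**Theorem 1:** Explaining away in all models, the inequality $\rho(Z^*)\le1$ in all models, and the certificate condition are equivalent. A gap without a certificate permits an arbitrarily strong reversal.

*Proof:* Assume condition 3, and take a model with $a_1=a_2+1$ and $b_1=b_2+1$ in range. Let $z=(a_2,b_2,x)$ and $z'=(a_1,b_1,x')$ maximize $F$ for their respective values of the causes. Then $D=z'-z$ is a gap, and $z+B(D)\subseteq J$.

In a certificate for $D$, replace $\langle u\rangle$ by $\log f_v(z_v+u)$ for table $v$. Each vector (3) becomes a nonnegative number. Summing over the tables gives

$$\log F(z)+\log F(z')\le\sum_p\lambda_p\bigl(\log F(z+p)+\log F(z+D-p)\bigr). \tag{8}$$

The causes equal $(a_1,b_2)$ at $z+p$ and $(a_2,b_1)$ at $z+D-p$. Hence $\rho(\max_xF)\le1$ for adjacent values. The ratio for any other values is a product of ratios for adjacent ones, so the inequality holds throughout. Lemma 1 gives $\rho(\sum_xF)\le1$. Multiplying these inequalities by $\rho(\psi)\le1$ proves conditions 2 and 1.

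Conversely, constant tables satisfy every relation. Either condition 1 or condition 2 therefore implies $\rho(\psi)\le1$.

Suppose that a gap $D$ has no certificate. Work in the direct sum of the spaces $\mathbb R^{B(D)_v}$. As $\lambda$ varies, the vectors with components (2) form a compact convex set. This set is disjoint from the cone generated by the vectors (3), each placed in the summand of its table. The cone is finitely generated and hence closed.

Strict separation gives a linear functional that is nonnegative on the cone and negative on the compact set. Its components are functions $h_v$ on $B(D)_v$. The tables $e^{h_v}$ satisfy their relations, and $H(z)=\sum_vh_v(z_v)$ satisfies

$$H(p)+H(D-p)<H(0)+H(D)\quad\text{for every }p\in P(D).$$

Reflection, multiplication, positive powers, and positive constant factors preserve the relations. Consequently

$$F_k(z)=\exp\bigl(k\,[H(z)+H(D-z)-H(0)-H(D)]\bigr),\qquad z\in B(D),$$

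defines a model for each $k>0$, after a fixed translation of $B(D)$ into the domains.

We have $F_k(0)=F_k(D)=1$. If $z_a\ne z_b$, then $z$ or $D-z$ lies in $P(D)$, so $F_k(z)\to0$ as $k\to\infty$. Since $\psi$ is fixed and positive, both $\rho(Z)$ and $\rho(Z^*)$ tend to infinity. Also $\Pr(b_1\mid a_1)\to1$ and $\Pr(b_1\mid a_2)\to0$. □

**Theorem 2:** A bound on $\rho(Z^*)$ over all models also bounds $\rho(Z)$. For adjacent values, certificates of cost at most $L$ give the bound $\rho(\psi)e^L$.

*Proof:* Apply Lemma 1 with $R/\rho(\psi)$ in place of $R$. For the second assertion, repeat the derivation of (8). Each vector (3) now evaluates to at least $-\log\theta$, so (8) holds with $L$ added to its right side. □

**Theorem 3:** An additive network exhibits explaining away for all profiles if and only if $\rho(\psi)\le1$ and all differences have splits. Necessity persists when prescribed $g_v$ are nondecreasing and the rest integrable.

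*Proof:* Fix $a_1>a_2$ and $b_1>b_2$. Let $\Phi_{ij}(x)$ be the integrand of (4) at $(a_i,b_j)$.

*Sufficiency.* Suppose first that the profiles are positive and continuous. A log-concave function satisfies $g(r)g(r+u+w)\le g(r+u)g(r+w)$ whenever $uw\ge0$. Applying this to every factor shows that a split $p$ of $D$ gives

$$\Phi_{22}(x)\,\Phi_{11}(x+D)\le\Phi_{12}(x+p)\,\Phi_{21}(x+D-p). \tag{9}$$

Let $\Omega$ be a compact box of source states with integer endpoints. Let $\Omega_n$ consist of its points whose real coordinates are multiples of $1/n$. For each difference $D$ of points of $\Omega_n$, choose a split and round its real coordinates down to multiples of $1/n$. The resulting vector $p'(D)$ still lies between $0$ and $D$.

When $x$ and $x+D$ lie in $\Omega_n$, all the points in (9) lie in $\Omega$, both before and after rounding. The functions $\log\Phi_{ij}$ are uniformly continuous there. Thus (9) holds with $p'(D)$ in place of $p$ and a factor $\theta_n$ on the right, where $\theta_n\to1$ does not depend on $x$ or $D$.

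Recode the two values of each cause as $0,1$, and rescale the grid to the integers. Then $\Phi$ is a model of a network with domain $\{0,1\}^2\times\Omega_n$, numerical factor $1$, and a single table. Its relations are

$$\bigl[(1,0,p'(D)),\ (0,1,D-p'(D))\bigr],$$

each of strength $\theta_n$. The gap $(1,1,D)$ has a certificate of cost $\log\theta_n$, concentrated on the move $(1,0,p'(D))$. By Theorem 2,

$$\sum_{\Omega_n}\Phi_{11}\sum_{\Omega_n}\Phi_{22}\le\theta_n\sum_{\Omega_n}\Phi_{12}\sum_{\Omega_n}\Phi_{21}.$$

Normalizing these Riemann sums and letting $n\to\infty$ yields

$$\int_\Omega\Phi_{11}\int_\Omega\Phi_{22}\le\int_\Omega\Phi_{12}\int_\Omega\Phi_{21}. \tag{10}$$

Now consider general profiles, none identically zero, since otherwise the claim is trivial. Replace each profile $g$ by

$$g^{(m)}(r)=\sup_s g(s)e^{-m|r-s|}.$$

This function is positive, continuous, log-concave, and bounded by $\sup g$. By upper semicontinuity, it decreases to $g$ as $m\to\infty$. Bounded convergence gives (10) for the original profiles. Finally, let $\Omega$ increase to the whole state space and use $\rho(\psi)\le1$.

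*Necessity.* Let $\mathcal N$ index the profiles required to be nondecreasing, possibly none. Take $g_v=1$ for $v\in\mathcal N$ and $g_v(r)=e^{-\varepsilon|r|}$ otherwise. As $\varepsilon\to0$, dominated convergence gives $\rho(Z)\to\rho(\psi)$. Hence $\rho(\psi)\le1$.

Suppose that the difference $D$ between the states $x^0$ and $x^0+D$ has no split. Let $X_j$ be the closed interval between $x^0_j$ and $x^0_j+D_j$. Let $Y_v$ be the closed interval between the arguments of $g_v$ at $(a_2,b_2,x^0)$ and at $(a_1,b_1,x^0+D)$. Choose $\ell>0$ exceeding $\sum_v|W_{vj}|$ for every $j$, and set

$$\pi_j(r)=e^{-k\ell\operatorname{dist}(r,X_j)},\qquad g_v(r)=e^{-k\operatorname{dist}(r,Y_v)}.$$

Then $\Phi_{ij}=e^{-kE_{ij}}$. Each $E_{ij}$ is nonnegative, continuous, independent of $k$, and grows at least linearly at infinity. Moreover, $E_{22}(x^0)=E_{11}(x^0+D)=0$.

A zero $x$ of $E_{12}$ would give the split $x-x^0$. A zero $x$ of $E_{21}$ would give the split $D-(x-x^0)$. Both functions are therefore bounded below on the state space by some $\delta>0$, and the integrals of $\Phi_{12}$ and $\Phi_{21}$ are $O(e^{-k\delta})$.

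The sets $\{E_{11}<\delta/2\}$ and $\{E_{22}<\delta/2\}$ have positive measure. The other two integrals are thus at least a positive constant times $e^{-k\delta/2}$. It follows that $\rho(Z)\to\infty$.

To meet the monotonicity requirement, multiply $g_v(r)$ by $e^{kr}$ for $v\in\mathcal N$, and multiply $\pi_j(r)$ by $\exp(-kr\sum_{v\in\mathcal N}W_{vj})$. The modified $g_v$ are bounded, log-concave, and nondecreasing. The $\pi_j$ remain admissible by the choice of $\ell$. The integrand changes by a function of $a$ times a function of $b$, which leaves $\rho(Z)$ unchanged. □

**Theorem 4:** For real sources, or for discrete sources in the totally unimodular case, the split condition of Theorem 3 is equivalent to (6).

*Proof:* Put $y=MD+\alpha+\beta$. Apart from integrality, $p$ is a split exactly when $Mp+\alpha$ lies in the real box between $0$ and $y$.

Assume (6), and suppose there is no such real $p$. Strictly separating the box from the affine space $\alpha+M\mathbb R^d$ gives a vector $c$ with $c^{\mathsf T}M=0$ and

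$$c\cdot\alpha>\sum_e\max(0,c_ey_e). \tag{11}$$

Every nonzero vector of a linear subspace is a sum of minimal-support vectors of that subspace whose nonzero entries agree with it in sign [15]. Both sides of (11) are additive over such a sum, so some circuit $c$ satisfies (11). For that circuit,

$$c\cdot\alpha>\max(0,c\cdot y)=\max(0,\ c\cdot\alpha+c\cdot\beta).$$

Thus $c\cdot\alpha>0>c\cdot\beta$, contradicting (6). This gives a split in case 1. In case 2, the real solutions form a nonempty polytope with a totally unimodular constraint matrix and integer bounds. Such a polytope has integer vertices [16, Ch. 19], and any vertex is a split.

Conversely, suppose that a circuit $c$ with support $C$ violates (6).

In case 1, choose $e\in C$. The rows indexed by $C\setminus\{e\}$ are independent, so we can choose $D$ to make $y$ vanish on them. For any split, both $Mp+\alpha$ and $M(D-p)+\beta$ vanish on those rows. Hence

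$$(c\cdot\alpha)(c\cdot\beta)=c_e^2\,(Mp+\alpha)_e\,(M(D-p)+\beta)_e\ge0,$$

a contradiction.

In case 2, we may take the unit steps $\alpha=\alpha^\circ$ and $\beta=\beta^\circ$. The rows of $M$ indexed by $C$ have rank $|C|-1$. Choose that many independent columns of this submatrix, and append $\alpha_C$ and $\beta_C$. The resulting $|C|\times(|C|+1)$ matrix is totally unimodular, and it has rank $|C|$ because $c\cdot\alpha\ne0$.

Its signed maximal minors give a nonzero kernel vector with entries in $\{0,\pm1\}$. The last two entries $\kappa,\kappa'$ are not both zero, and they satisfy $\kappa\,c\cdot\alpha+\kappa'\,c\cdot\beta=0$. We may therefore take $\kappa=\kappa'=1$. The other entries, extended by zeros, form a difference $D$ with $y_C=0$. A split would force $(Mp+\alpha)_C=0$, and so $c\cdot\alpha=0$, again a contradiction. □

**Corollary 1:** In a flow network, all differences have splits if and only if no simple cycle traverses both $a$ and $b$ forward.

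*Proof:* The amounts $a_1-a_2$, $b_1-b_2$, and $D$ determine an integer circulation $y$. A split corresponds to an integer circulation that lies arcwise between $0$ and $y$, agrees with $y$ on $a$, and vanishes on $b$.

Decompose $y$ into unit flows around simple cycles, each following the direction of $y$ on every arc it uses. Any of these cycles that uses $a$ or $b$ does so forward. Under the cycle condition none uses both, and the sum of those using $a$ is a split.

Conversely, let $y$ be a unit flow around a simple cycle that traverses both arcs forward. Its entries are $0$ or $\pm1$, so it defines an admissible difference. A circulation supported on that cycle is a multiple of $y$, and cannot equal $1$ on $a$ and $0$ on $b$. Theorem 3 completes the proof. □
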